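# Chernoff-Optimal Private Testing through Monotone Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that finds the $\varepsilon$-locally private mechanism with the largest Chernoff information between two distributions on $k$ symbols, with or without a limit $\ell$ on the number of outputs. Under this mechanism, the error probability of the best test decays fastest. Ghazi, Nasser, Calmon and Issa (2026) solved the design problem for $f$-divergences and left Chernoff information open. The best previous exact method enumerates up to $2^{k-1}$ partitions.

Our algorithm scans the order of a Rényi divergence. We prove that the thresholds of an optimal mechanism move in only one direction during the scan, so a single list of at most $k\ell^2$ mechanisms contains an optimum for every order. The algorithm is exact over the reals. On rational inputs, it reaches additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. We also show that the extension to all quasi-convex objectives is NP-hard.

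## 1 Introduction

In locally private hypothesis testing, $n$ users hold independent samples from one of two known distributions $p,q$ on $\{1,\dots,k\}$. Each user passes their sample through a mechanism $M$, and an analyst decides between $p$ and $q$ from the outputs. The mechanism is $\varepsilon$-locally private if
$$M(y\mid i)\le e^{\varepsilon}M(y\mid j)\quad\text{for all outputs } y \text{ and inputs } i,j.$$
Let $\mathcal M_{\varepsilon,\ell}$ be the set of such mechanisms with at most $\ell$ outputs, where $\varepsilon>0$. We also allow $\varepsilon=\infty$, which is the classical problem of quantization for decentralized detection. In that case only, we assume that $p$ and $q$ have positive entries.

### 1.1 The optimal error exponent

Write $u$ and $v$ for the output distributions of $M$ under $p$ and $q$. The error probability of the Bayes test is $e^{-nC(M)+o(n)}$ (Chernoff, 1952), where
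$$C(M)=\max_{0\le\lambda\le1}\,-\ln H_\lambda(M),\qquad H_\lambda(M)=\sum_y u_y^{\lambda}v_y^{1-\lambda}.$$
The best mechanism therefore attains
$$C_*=\max_{M\in\mathcal M_{\varepsilon,\ell}}C(M).\tag{1}$$

An $f$-divergence is a sum over outputs, and Ghazi et al. (2026) use this to maximize it by dynamic programming in time $O(\ell k^2)$. The Chernoff information is not such a sum, because the best $\lambda$ depends on the whole mechanism. They ask in their Section 6 for comparably efficient exact algorithms for broader quasi-convex objectives, and name the Chernoff information as their example.

### 1.2 Overview of main results

We answer this question positively for the Chernoff information and negatively for the full class of quasi-convex objectives.

#### 1.2.1 One short list for all orders

For a fixed $\lambda$, an optimal mechanism cuts the alphabet into intervals and reports the interval through randomized response. We show that, for a given number of intervals, the optimal cuts can be chosen so that none moves to the left as $\lambda$ increases. It follows that at most $k\ell^2$ mechanisms suffice for all Rényi orders, for (1), and for the whole trade-off between the two error exponents.

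#### 1.2.2 Running time

With real arithmetic and a one-dimensional root finder, we solve (1) exactly using $O(k\ell^2)$ dynamic programs. In the bit model, for finite $\varepsilon$, we reach additive error $\delta$ with
$$O\!\left(\ell^2k^2\log\frac{2+\varepsilon}{\delta}\right)$$
operations on numbers of polynomial length.

Two methods follow directly from earlier work. Enumerating interval partitions is exact, but it examines $\sum_{s\le\ell}\binom{k-1}{s-1}$ of them. Placing a grid on $\lambda$ takes time polynomial in $1/\delta$, which is exponential in the number of digits required.

#### 1.2.3 General convex objectives

We construct convex objectives that obey the data-processing inequality and are NP-hard to maximize over $\mathcal M_{\varepsilon,\ell}$. Under the Exponential Time Hypothesis (ETH), they need time $k^{\Omega(\ell)}$, which matches enumeration up to the constant in the exponent.

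### 1.3 Related Work

Kairouz et al. (2016) reduced the maximization of an $f$-divergence under local privacy to a linear program with $2^k$ variables. Pensia et al. (2023) handled all quasi-convex objectives, including (1), in time polynomial in $k^{\ell^2}$ and $2^{O(\ell^3\log\ell)}$. Ghazi et al. (2026) proved the structure theorem that we use as Fact 1. A recent preprint (arXiv:2612.28090) treats three or more hypotheses, with a running time whose exponent grows with their number, and proves hardness for $f$-informations. Without privacy, Tsitsiklis (1988, 1993) showed that identical likelihood-ratio quantizers attain the best error exponent.

We use the technique of expressing an objective as a maximum over a low-dimensional auxiliary variable, exchanging the two maximizations, and collecting candidates where curves intersect. Karystinos and Liavas (2010) used it for binary quadratic forms, and Asteris et al. (2011) and Papailiopoulos et al. (2013) for sparse PCA. In those problems, a count of intersections bounds the number of candidates. Our inner problem is a shortest path, and parametric shortest paths can have superpolynomially many optima (Carstensen, 1983). Our recursion on intersection points is that of Eisner and Severance (1976).

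We bound the number of candidates by monotone comparative statics. The lattice step is due to Topkis (1978), and the integration by parts is familiar from Quah and Strulovici (2009). For noiseless interval partitions, Tian (2022) and Lyu et al. (2023) showed that optimal cutoffs respond monotonically to likelihood-ratio shifts. These are the closest precedents for Theorem 1, whose case $\varepsilon=\infty$ is a discrete counterpart of their results. Privacy noise changes the problem: it pulls the likelihood ratio of an output toward $1$, possibly out of the range of its own interval, and supermodularity can then fail. We address this with a restricted lattice of partitions and an exchange argument that accounts for the noise.

## 2 Chernoff-Optimal Mechanisms through Monotone Thresholds

### 2.1 Proposed Algorithm

Delete symbols with no mass under either hypothesis, and merge symbols with the same likelihood ratio. This does not change the achievable pairs $(u,v)$, since the merged rows of a mechanism can be replaced by their weighted average. Sort the ratios $r_i=p_i/q_i\in[0,\infty]$ so that $r_1<\dots<r_k$, and put $r_0=0$ and $r_{k+1}=\infty$.

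For finite $\varepsilon$, let $\sigma=1/(e^\varepsilon-1)$ and $R=\max\{2,e^\varepsilon\}$. For $\varepsilon=\infty$, let $\sigma=0$ and $R=\max\{2,r_k,1/r_1\}$. In both cases, every output of positive probability has $u_y/v_y\in[1/R,R]$. Outputs of probability zero are ignored.

**Step 1:** *Restrict to interval mechanisms.*

A *cut vector* with $s$ blocks is a sequence of integers $0=x_0\le x_1\le\dots\le x_s=k$. Its blocks are the sets $B_t=(x_{t-1},x_t]$, which may be empty. Its mechanism is
$$M_x(t\mid i)=\frac{\sigma+\mathbf 1[i\in B_t]}{1+s\sigma},\qquad t=1,\dots,s.$$
This mechanism is $\varepsilon$-locally private. We identify $x$ with $M_x$.

**Fact 1** (Ghazi et al., 2026, Theorem 3.1). *For finite $\varepsilon$, every extreme point of the set of pairs $(u,v)$ achievable in $\mathcal M_{\varepsilon,\ell}$ is induced by some $M_x$ with at most $\min\{k,\ell\}$ blocks, up to relabeling the outputs and adding unused ones.*

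Hence every $f$-divergence is maximized by such an $M_x$. This conclusion extends to $\varepsilon=\infty$ by continuity. From now on we assume $\ell\le k$. The choice $\ell=k$ imposes no restriction on the outputs.

**Step 2:** *List an optimum for every order $\lambda$.*

Call $f$ *regular* if $f(1)=0$ and $f''$ is continuous and positive on $[1/R,R]$. Put $D_f(M)=\sum_yv_yf(u_y/v_y)$. For real $\lambda$, let $D_\lambda$ be the divergence with $f''(r)=r^{\lambda-2}$. Then
$$H_\lambda(M)=1-\lambda(1-\lambda)D_\lambda(M).\tag{2}$$
Exchanging the maximizations in (1) gives
$$C_*=\max_{0\le\lambda\le1}\,-\ln\Big(1-\lambda(1-\lambda)\max_M D_\lambda(M)\Big).\tag{3}$$
For each $s\le\ell$, the sweep of Section 3 builds a list $\mathcal S_s$. For every $\lambda\in[0,1]$, this list contains a maximizer of $D_\lambda$ among cut vectors with $s$ blocks.

**Step 3:** *Evaluate each candidate.*

For each $x$ in $\mathcal S=\bigcup_{s\le \ell}\mathcal S_s$, compute $C(x)$ by minimizing the convex function $\lambda\mapsto\ln H_\lambda(x)$.

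**Output:** the candidate with the largest value. By (3), it solves (1).

**Admissible blocks.** The sweep uses only the following blocks. The *ratio* of a block $B=(i,j]$ is
$$m(B)=\frac{\sigma+p(B)}{\sigma+q(B)}.$$

**Definition 1.** The block $(i,j]$ is *admissible* if $r_i\le m(B)\le r_{j+1}$. When $\sigma=0$, empty blocks are also admissible. A cut vector is admissible if all its blocks are.

This condition does not depend on the divergence. Lemma 1 shows that imposing it loses nothing.

### 2.2 Optimality Guarantees

We order cut vectors with the same number of blocks coordinatewise, and write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

**Theorem 1.** *Fix $s$. For each regular $f$, the maximizers of $D_f$ among cut vectors with $s$ blocks include a greatest admissible one, $x^f$. If $f$ and $g$ are regular and $g''/f''$ is nondecreasing, then $x^f\le x^g$.*

*Proof.* See Appendix B. We splice an optimal cut vector with one to its left. Optimality against all such splices controls every tail of an integral that expresses the difference of their divergences. ∎

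Our main result is the following.

**Theorem 2.**

*(a) The algorithm solves (1) exactly. It examines at most $k\ell^2$ mechanisms, using $O(k\ell^2)$ one-dimensional root computations and $O(k\ell^2)$ dynamic programs of $O(\ell k^2)$ real operations each.*

*(b) Let $p,q,\sigma$ be rational and let $\delta\in(0,1)$. A deterministic algorithm finds $M_x\in\mathcal M_{\varepsilon,\ell}$ with $C(M_x)\ge C_*-\delta$ in time polynomial in the input length and $\log(1/\delta)$. It uses $O(\ell^2k^2\log(8\ln R/\delta))$ arithmetic operations and evaluations of $\exp$ and $\ln$, at polynomial precision.*

*Proof.* Part (a) is proved in Section 3.3, and part (b) in Appendix C. ∎

The next two corollaries are proved in Appendix D.

**Corollary 1.** *There is a list of at most $k\ell^2$ mechanisms that contains a maximizer over $\mathcal M_{\varepsilon,\ell}$ of the Rényi divergence of every order in $(0,\infty)$. Moreover, for every $\rho>0$, the computed list $\mathcal S$ contains a maximizer of the Hoeffding exponent*
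$$\sup_{0<\lambda<1}\frac{-\ln H_\lambda(M)-\lambda\rho}{1-\lambda}.$$

The result also covers composite hypotheses that have a least favorable pair.

**Corollary 2.** *Let $\mathcal P\ni p$ and $\mathcal Q\ni q$ be sets of distributions such that, for all $i$, all $p'\in\mathcal P$ and all $q'\in\mathcal Q$,*
$$p'((0,i])\le p((0,i]),\qquad q'((0,i])\ge q((0,i]).$$
*The mechanism of Theorem 2(a), followed by the likelihood-ratio test for $(p,q)$, has error probability at most $e^{-nC_*}$ under every member of $\mathcal P$ and of $\mathcal Q$. No mechanism in $\mathcal M_{\varepsilon,\ell}$ has a larger worst-case exponent.*

Finally, convexity alone does not make the design problem tractable.

**Theorem 3.** *There is an explicit family of polynomial-time computable objectives $G(u,v)$, convex and nonincreasing under post-processing, for which estimating $\max_{\mathcal M_{\varepsilon,\ell}}G$ within $1/4$ is NP-hard, with $\varepsilon=O(\log k)$. Under ETH, this cannot be done in time $F(\ell)\,k^{o(\ell)}$ for any computable $F$.*

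*Proof.* See Appendix E. ∎

## 3 The Sweep Algorithm

Fix $s$ throughout this section. For a mechanism $M$, define the convex piecewise linear curve
$$U_M(r)=\sum_y(rv_y-u_y)_+ .$$
For $m\in[1/R,R]$, Taylor's formula at $R$ reads
$$f(m)=f(R)+f'(R)(m-R)+\int_{1/R}^R(r-m)_+f''(r)\,dr.$$
Average this over $m=u_y/v_y$ with weights $v_y$, and subtract the same formula at $m=1$. We obtain
$$D_f(M)=\int_{1/R}^{R}\big(U_M(r)-(r-1)_+\big)f''(r)\,dr.\tag{4}$$
Thus increasing $\lambda$ shifts weight toward the right end of the curve.

Let $P_i=p((0,i])$ and $Q_i=q((0,i])$, and define the lines
$$L_{t,i}(r)=\frac{t\sigma(r-1)+rQ_i-P_i}{1+s\sigma}.$$
The slope of $L_{t,i}$ is nondecreasing in both $t$ and $i$. The sum of $rv_y-u_y$ over the first $t$ outputs of $M_x$ is $L_{t,x_t}(r)$. Therefore
$$U_x(r)\ge\max_{0\le t\le s}L_{t,x_t}(r).\tag{5}$$
Lemma 2 shows that equality holds when $x$ is admissible.

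### 3.1 Two outputs

We begin with $s=2$, where the reason for monotonicity is easy to see. An admissible vector with its cut at $i$ has the curve $\max\{0,L_{1,i}(r),r-1\}$. If $i<j$, then $L_{1,j}-L_{1,i}$ is nondecreasing. The difference $d$ between the curves of the cuts $j$ and $i$ is therefore nonpositive up to some point $r_*\in[1/R,R]$ and nonnegative after it.

It follows that $\int d(r)(r/r_*)^{\lambda-2}dr$ is nondecreasing in $\lambda$. By (4), once the cut $j$ is at least as good as the cut $i$, it remains so.

### 3.2 Any number of outputs

With more outputs, two curves can cross many times, and the argument above fails. We replace it by a statement about the tails of the integral (4), which holds when one of the two vectors is optimal or nearly so.

Call $x$ *$\eta$-optimal* for $f$ if $D_f(x)\ge D_f(z)-\eta$ for every cut vector $z$ with $s$ blocks, admissible or not. For $D_\lambda$, we say *$\eta$-optimal at $\lambda$*. The following consequence of the tail bound is proved in Appendix B.

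**Proposition 1.** *Let $\lambda_0\le\lambda\le\lambda_1$, and let $x$ be admissible and $\eta_0$-optimal at $\lambda_0$.*

*(i) Some admissible $z\ge x$ is $\eta_0R^{\lambda-\lambda_0}$-optimal at $\lambda$.*

*(ii) If $x'\ge x$ is admissible and $\eta_1$-optimal at $\lambda_1$, then some admissible $z$ with $x\le z\le x'$ is $(\eta_0R^{\lambda-\lambda_0}+\eta_1R^{\lambda_1-\lambda})$-optimal at $\lambda$.*

Taking $x=x'$ and $\eta_0=\eta_1=0$ shows that an admissible vector that is optimal at two orders is optimal at every order between them.

### 3.3 Building $\mathcal S_s$

For fixed $\lambda$ and $s$, the divergence is a sum of block scores
$$\frac{\sigma+q(B)}{1+s\sigma}\,f\big(m(B)\big).$$
Maximizing it over admissible vectors between given lower and upper bounds is a longest-path problem in a layered graph. The nodes of layer $t$ are the allowed values of the $t$-th cut, and the edges are the admissible blocks. Dynamic programming solves it in $O(sk^2)$ operations.

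> **Algorithm 1: Sweep for $s$ blocks**
>
> 1. Find an admissible maximizer $x$ of $D_0$.
> 2. Find a maximizer $x'$ of $D_1$ among admissible vectors $\ge x$.
> 3. Set $\mathcal S_s\leftarrow\{x,x'\}$, call Refine$(0,x,1,x')$, and output $\mathcal S_s$.
>
> **Refine$(\lambda_0,x,\lambda_1,x')$**
>
> 1. If $x=x'$, return.
> 2. Find $\lambda\in[\lambda_0,\lambda_1]$ with $D_\lambda(x)=D_\lambda(x')$.
> 3. Find a maximizer $z$ of $D_\lambda$ among admissible vectors with $x\le z\le x'$.
> 4. If $D_\lambda(z)=D_\lambda(x)$, return.
> 5. Add $z$ to $\mathcal S_s$. Call Refine$(\lambda_0,x,\lambda,z)$ and Refine$(\lambda,z,\lambda_1,x')$.

*Proof of Theorem 2(a).* In every call, $x\le x'$, the vector $x$ is optimal at $\lambda_0$, and $x'$ is optimal at $\lambda_1$. This holds initially by Lemma 1 and Proposition 1(i). It is preserved by Proposition 1(ii), which shows that $z$ is optimal at $\lambda$. The intersection in line 2 exists by the intermediate value theorem.

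If a call returns in line 1, then $x$ is optimal on all of $[\lambda_0,\lambda_1]$. If it returns in line 4, then $x$ is optimal on $[\lambda_0,\lambda]$ and $x'$ is optimal on $[\lambda,\lambda_1]$. Otherwise $z$ differs from both $x$ and $x'$ and lies between them.

Hence $\mathcal S_s$ is always a chain. The sum $x_1+\dots+x_{s-1}$ strictly increases along it, so
$$|\mathcal S_s|\le(s-1)k+1.$$
The recursion therefore stops after $O(sk)$ calls, and the intervals at its leaves cover $[0,1]$. Summing over $s\le\ell$ gives the stated counts. Step 3 needs at most one further root computation per candidate. Fact 1 and (3) show that the output is optimal. ∎

## 4 Conclusions

The locally private mechanism with the best error exponent for a binary test can be computed in polynomial time, at every privacy level and under any limit on the number of outputs. The algorithm relies on the monotone movement of optimal thresholds with the Rényi order, and no such algorithm exists for all convex objectives unless P = NP. Our argument uses the linear order on likelihood ratios, so it does not address three or more hypotheses.

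# Appendix

## A Admissible cut vectors

We prove three properties of admissible vectors. They include an optimum, they make (5) an equality, and they form a lattice on which every regular divergence is supermodular.

**Lemma 1.** *For every regular $f$, some admissible vector maximizes $D_f$ among all cut vectors with $s$ blocks.*

*Proof.* When $\sigma=0$, every cut vector is admissible, so let $\sigma>0$. Consider all partitions of the symbols into $s$ possibly empty sets $B_1,\dots,B_s$, not necessarily intervals, with the mechanism defined as in Step 1. Choose one that maximizes $D_f$. Number its sets so that their ratios satisfy $m_1\le\dots\le m_s$.

For $a,b>0$ with $a/b\in[1/R,R]$, strict convexity gives
$$bf(a/b)\ge T_m(a,b):=bf(m)+f'(m)(a-mb),$$
with equality only if $a/b=m$. The map $T_m$ is linear, and $\partial_mT_m(a,b)=(a-mb)f''(m)$.

Move a symbol $i$ from $B_t$ to $B_{t'}$. The quantity $(1+s\sigma)D_f$ increases by at least $T_{m_{t'}}(p_i,q_i)-T_{m_t}(p_i,q_i)$. It increases by strictly more if $r_i\ne m_{t'}$, since the ratio of the receiving set then changes. By optimality, for all $i\in B_t$ and $t'\neq t$,
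$$\int_{m_t}^{m_{t'}}(p_i-mq_i)f''(m)\,dm\le0,\quad\text{strictly if }r_i\ne m_{t'}.\tag{6}$$

We first show that the sets are consecutive intervals. Suppose that $i<j$, $i\in B_t$, $j\in B_{t'}$ and $t>t'$. If $m_t=m_{t'}$, then (6) forces $r_i=m_t=r_j$, which is false. Otherwise, let $\theta$ be the mean of the density proportional to $f''$ on $[m_{t'},m_t]$. Applying (6) to both symbols gives $r_i\ge\theta\ge r_j$, which is also false.

Now let $B_{t'}=(i,j]$. If $r_i>m_{t'}$, then $i\geq1$, and $i$ belongs to some $B_t$ with $t<t'$. The integral in (6) is then nonnegative, although it must be negative. Hence $r_i\le m_{t'}$. The same argument for the symbol $j+1$ gives $m_{t'}\le r_{j+1}$. ∎

**Lemma 2.** *The block ratios of an admissible vector are nondecreasing. Consequently, equality holds in (5).*

*Proof.* The first claim is clear for $\sigma=0$. For $\sigma>0$, let two consecutive blocks meet at the cut $i$, with ratios $m$ and $m'$. Suppose that $m>m'$. Admissibility gives
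$$r_i\le m'<m\le r_{i+1}.$$
The first block contains only symbols of ratio at most $r_i$, so $m\le\max\{1,r_i\}$. Since $m>r_i$, we get $m\le1$. Similarly, $m'\ge\min\{1,r_{i+1}\}$, so $m'\ge1$. This contradicts $m>m'$.

For each $r$, the outputs with $rv_t-u_t>0$ therefore form an initial segment. This gives equality in (5). ∎

**Lemma 3.** *If $x$ and $y$ are admissible, then so are $x\wedge y$ and $x\vee y$. For every regular $f$,*
$$D_f(x\wedge y)+D_f(x\vee y)\ge D_f(x)+D_f(y).$$

*Proof.* Consider the $t$-th blocks of $x$ and $y$. If their left and right endpoints are ordered in the same way, the $t$-th blocks of $x\wedge y$ and $x\vee y$ are the same two blocks.

Otherwise the two blocks are $(i,j]$ and $(i',j']$ with $i<i'\le j'<j$. They are replaced by $(i,j']$ and $(i',j]$. Let $m$ be the ratio of the inner block $(i',j']$. The symbols of $(i,i']$ have ratios in $[r_i,m]$, so the ratio of $(i,j']$ lies in $[r_i,m]\subseteq[r_i,r_{j'+1}]$. Thus $(i,j']$ is admissible. The block $(i',j]$ is treated symmetrically.

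Fix $r$, and put
$$\alpha=\sum_{i<h\le i'}(rq_h-p_h),\qquad \beta=\sum_{j'<h\le j}(rq_h-p_h),\qquad \gamma=\sigma(r-1)+\sum_{i'<h\le j'}(rq_h-p_h).$$
By (4), it suffices to prove
$$(\alpha+\gamma)_++(\gamma+\beta)_+\ge\gamma_++(\alpha+\gamma+\beta)_+ .$$
If $r\le m$, then $\gamma\le0$ and $\beta\le0$, and the inequality follows. If $r\ge m$, then $\alpha\ge0$ and $\gamma\ge0$. The inequality reduces to $\alpha+(\gamma+\beta)_+\ge(\alpha+\gamma+\beta)_+$, which holds.

The ratio $m$ is undefined only when $\sigma=0$ and the inner block is empty. In that case admissibility is automatic and $\gamma=0$, so the inequality is subadditivity of the positive part. ∎

## B Monotonicity

The next lemma is the main step. It says that moving the cuts of an optimal vector to the left cannot help on any right tail of the integral (4).

**Lemma 4.** *Let $y\le x$ be admissible, and let $x$ be $\eta$-optimal for a regular $f$, where $\eta\ge0$. Then, for all $r\in[1/R,R]$,*
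$$J(r):=\int_r^R\big(U_y(\xi)-U_x(\xi)\big)f''(\xi)\,d\xi\le\eta .$$

*Proof.* We have $J(R)=0$, and $J(1/R)=D_f(y)-D_f(x)\le\eta$ by (4). Suppose that $\max J>\eta$, and let $r_*$ be the largest maximizer. It is an interior point. Since $J'=-(U_y-U_x)f''$, we get $U_x(r_*)=U_y(r_*)$.

By Lemma 2, there are indices $a$ and $b$ such that
$$U_x=L_{a,x_a}\quad\text{and}\quad U_y=L_{b,y_b}$$
on a short closed interval that begins at $r_*$. The second line has strictly larger slope than the first. Otherwise $J$ would be nondecreasing on this interval, and $r_*$ would not be the largest maximizer. If $b\le a$, then $y_b\le x_b\le x_a$, and the second slope would be at most the first. Hence $a<b$.

The slopes of the lines of a cut vector are nondecreasing in $t$. Therefore
$$U_x(r)=\max_{t\le a}L_{t,x_t}(r)\ \text{ for }r\le r_*,\qquad U_y(r)=\max_{t\ge b}L_{t,y_t}(r)\ \text{ for }r\ge r_*.\tag{7}$$
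We now construct a cut vector $z$ with $s$ blocks such that
$$U_z\ge U_x\ \text{ on }[1/R,r_*],\qquad U_z\ge U_y\ \text{ on }[r_*,R].\tag{8}$$
The construction depends on the sign of the noise term $\sigma(r_*-1)$.

**Case $r_*\ge1$.** Set
$$z_t=\begin{cases}x_t,&t\le a,\\ \max\{x_a,y_t\},&t>a.\end{cases}$$
This sequence is nondecreasing, with $z_0=0$ and $z_s=k$. The first inequality in (8) follows from (5) and (7).

For the second, it suffices to show that $L_{t,z_t}\ge L_{t,y_t}$ on $[r_*,R]$ for each $t\ge b$. This is trivial unless $z_t=x_a>y_t$. In that case,
$$L_{t,y_t}(r_*)\le U_y(r_*)=U_x(r_*)=L_{a,x_a}(r_*)\le L_{t,x_a}(r_*),$$
where the last step uses $t>a$ and $r_*\ge1$. The slope of $L_{t,x_a}$ is at least that of $L_{t,y_t}$, so the inequality persists to the right of $r_*$.

**Case $r_*<1$.** Set
$$z_t=\begin{cases}\min\{x_t,y_b\},&t<b,\\ y_t,&t\ge b.\end{cases}$$
This is again a cut vector. The second inequality in (8) follows from (5) and (7).

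For the first, take $t\le a$ with $z_t=y_b<x_t$. Then
$$L_{t,x_t}(r_*)\le U_x(r_*)=U_y(r_*)=L_{b,y_b}(r_*)\le L_{t,y_b}(r_*),$$
where the last step uses $t<b$ and $r_*<1$. The slope of $L_{t,y_b}$ is at most that of $L_{t,x_t}$, so the inequality persists to the left of $r_*$.

In both cases, (4) and (8) give $D_f(z)-D_f(x)\ge J(r_*)>\eta$. This contradicts the $\eta$-optimality of $x$. ∎

**Lemma 5.** *Let $f$ and $g$ be regular, with $h=g''/f''$ nondecreasing. Let $x$ be admissible and $\eta$-optimal for $f$. Then every admissible $z$ satisfies*
$$D_g(z\vee x)\ge D_g(z)-\eta\,h(R).$$

*Proof.* Put $y=z\wedge x$, which is admissible by Lemma 3, and let $J$ be as in Lemma 4. By (4) and integration by parts,
$$D_g(y)-D_g(x)=-\int_{1/R}^R J'(r)h(r)\,dr=J(1/R)\,h(1/R)+\int_{1/R}^RJ\,dh\le\eta\,h(R).$$
Lemma 3 now gives
$$D_g(z\vee x)\ge D_g(z)+D_g(x)-D_g(y)\ge D_g(z)-\eta\,h(R).\qquad\blacksquare$$

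*Proof of Theorem 1.* Admissible maximizers exist by Lemma 1. Lemma 5, with $g=f$ and $\eta=0$, shows that they are closed under $\vee$. Hence there is a greatest one. For general $g$, the same lemma shows that $x^g\vee x^f$ is an admissible maximizer of $D_g$. Therefore $x^f\le x^g\vee x^f\le x^g$. ∎

*Proof of Proposition 1.* Let $z^*$ be an admissible maximizer of $D_\lambda$. Apply Lemma 5 with $h(r)=r^{\lambda-\lambda_0}$. It shows that $z^*\vee x$ is $\eta_0R^{\lambda-\lambda_0}$-optimal at $\lambda$, which proves (i).

Next, interchange $p$ and $q$, and reverse the order of the symbols and of the blocks. This preserves $R$ and admissibility, and it interchanges $\wedge$ and $\vee$. It also turns $D_\lambda$ into $D_{1-\lambda}$, by (2) and continuity at $\lambda=0,1$. In the reversed instance, Lemma 5 therefore states that
$$D_\lambda(z\wedge x')\ge D_\lambda(z)-\eta_1R^{\lambda_1-\lambda}$$
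for every admissible $z$. Take $z=z^*\vee x$. The vector $(z^*\vee x)\wedge x'$ is admissible and lies between $x$ and $x'$, which proves (ii). ∎

## C Finite precision

We prove Theorem 2(b) by replacing the intersection points of Algorithm 1 with midpoints. Put
$$N=\left\lceil\log_2\frac{8\ln R}{\delta}\right\rceil,\qquad \eta=\frac{\delta}{R\,(3R)^{N+1}}.$$
Admissibility is tested exactly in rational arithmetic. Each block score is computed within $\eta/(2s)$, so each dynamic program returns a vector within $\eta$ of the best one in its range. At orders that are multiples of $2^{-N}$, this requires only polynomial precision.

**The procedure.** For each $s\le\ell$, compute vectors $x(0)\le x(1)$ as in lines 1 and 2 of Algorithm 1. Then perform $N$ rounds of bisection. In each round, for every pair of adjacent grid points $\lambda_0<\lambda_1$, run the dynamic program at their midpoint over the range $x(\lambda_0)\le z\le x(\lambda_1)$. Assign its answer to the midpoint.

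If $x(\lambda_0)=x(\lambda_1)$, all later grid points in the interval receive this same vector. Such an interval needs no further computation.

**Cost.** By construction, the assigned vectors are nondecreasing in $\lambda$. Hence at most $sk$ intervals need computation in any round.

For one such interval, let $d_t=x_t(\lambda_1)-x_t(\lambda_0)$. Its dynamic program costs $O\big(\sum_t(d_{t-1}+1)(d_t+1)\big)$ operations. For each $t$, the numbers $d_t$ sum to at most $k$ over the intervals of a round. A round therefore costs $O(s(k^2+2k+sk))=O(sk^2)$. The total over all rounds and all $s$ is $O(\ell^2k^2N)$.

**Accuracy.** We claim that after $j$ rounds, every assigned vector is $(3R)^{j+1}\eta$-optimal at its grid point. For $j=0$, Lemma 1 and Proposition 1(i) bound the error by $(R+1)\eta$. In round $j+1$, Proposition 1(ii) bounds each new error by
$$2R(3R)^{j+1}\eta+\eta\le(3R)^{j+2}\eta.$$
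This proves the claim. The final vectors are thus $(\delta/R)$-optimal.

For every mechanism in $\mathcal M_{\varepsilon,\ell}$ and every $\lambda\in[0,1]$,
$$H_\lambda\ge 1/R\qquad\text{and}\qquad|\partial_\lambda\ln H_\lambda|\le\ln R.$$
Take a cut vector and an order that together attain $C_*$. Moving the order to the nearest grid point loses at most $2^{-N}\ln R\le\delta/8$ in $-\ln H_\lambda$. Now replace the cut vector by the one assigned to this grid point for the same $s$. By (2), this raises $H_\lambda$ by at most $\delta/(4R)$, so it loses at most a further $\delta/4$. Some candidate therefore has Chernoff information at least $C_*-\delta/2$.

**Choosing the output.** For each of the at most $k\ell^2$ candidates, bisect $[0,1]$ using estimates, within $\delta/32$, of the derivative of the convex function $\ln H_\lambda$. If an estimate has absolute value at most $\delta/32$, stop: the value at the current point is within $\delta/16$ of the minimum. Otherwise the estimate has the correct sign. After $N$ steps, the error is at most $\delta/8$.

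One more evaluation gives $C(x)$ within $\delta/4$. The total cost is $O(k\ell^3N)=O(k^2\ell^2N)$. The candidate with the largest estimate has Chernoff information at least $C_*-\delta$. ∎

## D Proofs of the corollaries

*Proof of Corollary 1.* By Theorem 1, the greatest admissible maximizers of $D_\lambda$ with $s$ blocks form a chain as $\lambda$ ranges over $\mathbb R$. The chains for $s\le\ell$ have at most $\sum_{s\le\ell}((s-1)k+1)\le k\ell^2$ members in total.

For $\lambda>0$ with $\lambda\ne1$, the Rényi divergence equals
$$\frac{1}{\lambda-1}\ln\big(1+\lambda(\lambda-1)D_\lambda\big),$$
which is increasing in $D_\lambda$. At $\lambda=1$, it equals $D_1$. Together with Fact 1, this proves the first claim.

The expression inside the Hoeffding supremum is also increasing in $D_\lambda$. Exchanging the maximizations, as in (3), proves the second claim. ∎

*Proof of Corollary 2.* We follow the usual argument for least favorable pairs (see Veeravalli et al., 1994). Let $x$ be the output of the algorithm, and let $\lambda$ attain $C(x)$. By Lemma 2, the ratios $m_t$ of its outputs are nondecreasing.

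Under an input distribution $q'$, the first $t$ outputs have total probability $(t\sigma+q'((0,x_t]))/(1+s\sigma)$. Hence the output $Y$ is stochastically smaller under $q'\in\mathcal Q$ than under $q$. Likewise, it is stochastically larger under $p'\in\mathcal P$ than under $p$. Therefore
$$\mathbb E_{q'}\,m_Y^{\lambda}\le\mathbb E_q\,m_Y^{\lambda}=H_\lambda(x),\qquad \mathbb E_{p'}\,m_Y^{\lambda-1}\le\mathbb E_p\,m_Y^{\lambda-1}=H_\lambda(x).$$
The test decides for $\mathcal P$ when $\prod_{j\le n}m_{Y_j}\ge1$. Markov's inequality bounds both error probabilities by $H_\lambda(x)^n=e^{-nC_*}$. The pair $(p,q)$ alone rules out a larger exponent. ∎

## E Hardness for general convex objectives

We prove Theorem 3 by a reduction from $\kappa$-Clique. This problem is NP-hard, and under ETH it has no algorithm with running time $F(\kappa)\,|V|^{o(\kappa)}$ (Chen et al., 2006).

**The instance.** Let the graph have vertices $1,\dots,k-1$ and edge set $E$, with $\kappa\le k-1$. Set
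$$\ell=\kappa+1,\qquad q_j=\frac1k,\qquad r_j=\frac{2j}{k+1},\qquad p_j=r_jq_j,\qquad\Delta=\frac1{k(k+1)},\qquad\sigma=\frac{\Delta}{8\ell^3}.$$
Then $e^\varepsilon=1+1/\sigma$ is polynomial in $k$.

For a vertex $i$, put $\gamma_i=(2i+1)/(k+1)$, which lies midway between $r_i$ and $r_{i+1}$. Define
$$a_i(M)=\sum_{j\le i}q_j(\gamma_i-r_j)-U_M(\gamma_i),\qquad b_i(M)=\Big(1-\frac{a_i(M)}{\Delta}\Big)_+,$$
and
$$G=\sum_{\{i,i'\}\in E}(b_i+b_{i'}-1)_+ .$$
Each $U_M(\gamma_i)$ is convex in $(u,v)$ and nonincreasing under post-processing. The objective $G$ is a convex nondecreasing function of these quantities, so it has both properties. By Fact 1, it is maximized by some $M_x$ with at most $\kappa$ interior cuts.

**Detecting a cut.** The value $U_M(\gamma_i)$ is the maximum of $\gamma_iv(T)-u(T)$ over sets $T$ of outputs. Hence
$$a_i(M)=\min_T\sum_jq_j\,|\gamma_i-r_j|\cdot\big|M(T\mid j)-\mathbf 1[j\le i]\big|.$$
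In particular, $0\le b_i\le1$. The coefficients $q_j|\gamma_i-r_j|$ are each at least $\Delta$, and their sum is at most $2$.

If $x$ has no cut at $i$, then $M_x(T\mid i)=M_x(T\mid i+1)$ for every $T$. These two symbols together contribute at least $\Delta$, so $b_i=0$.

If $x$ has a cut at $i$, let $T$ consist of the blocks to its left. Every discrepancy $|M_x(T\mid j)-\mathbf 1[j\le i]|$ is then at most $\ell\sigma$. Thus
$$b_i\ge1-\frac{2\ell\sigma}{\Delta}=1-\frac1{4\ell^2}.$$

**The gap.** An edge contributes between $1-1/(2\ell^2)$ and $1$ if both its endpoints are cuts, and contributes zero otherwise. If the graph has a $\kappa$-clique, cutting at its vertices gives $G\ge\binom\kappa2-\frac14$. If it has none, then $\max G\le\binom\kappa2-1$. An estimate within $1/4$ distinguishes these cases. Since $\ell=\kappa+1$, both claims of Theorem 3 follow. ∎
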